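# A Descent Proof of Convergence for $q$-Gaussian Smoothed Functional Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed functional (SF) algorithms minimize the long-run average cost of a Markov process by simulating it at randomly perturbed parameters. Ghoshdastidar, Dukkipati and Bhatnagar introduced two such algorithms with $q$-Gaussian perturbations. Their main theorem asserts almost sure convergence to a neighborhood of the stationary set. We show that this theorem is false as stated, for three independent reasons, so it cannot be proved at its full stated strength. We prove a corrected version with the same conclusion, for both algorithms and every admissible $q$. The proof rests on one supermartingale estimate and one deterministic descent inequality, and uses no ODE theory.

## 1. Introduction

The steady-state performance of a stochastic system can seldom be written in closed form, and its gradient must be estimated by simulation. The SF method [Katkovnik and Kulchitsky 1972] does this with one or two simulations, whatever the dimension. Two-timescale versions [Bhatnagar and Borkar 2003] average the estimates in a fast recursion and update the parameter in a slow one.

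Ghoshdastidar, Dukkipati and Bhatnagar [2014], cited below as [GDB], extended these schemes to $q$-Gaussian kernels. Their Theorems 4.8 and 4.10 state that the algorithms G$q$-SF1 and G$q$-SF2 converge to any prescribed neighborhood of the stationary set when the smoothing parameter is small. Their argument combines a Gamma-function formula for moments, the averaging and stability theory for Markov noise [Borkar 2008], the projected ODE theorem of Kushner and Clark [1978], and a perturbation argument for ODEs. More recently, Kartikey and Bhatnagar [2026] studied mean-square bounds for Gaussian kernels and finite chains, and Vidyasagar [2026] treated general two-timescale recursions by martingale methods. We know of no other proof of the theorem of [GDB].

The techniques used here have clear precedents. Lyapunov functions for averaged-gradient methods go back to Ruszczyński [1987]. Adding a squared tracking error to the objective, and bounding that error by convexity, follows Wang, Fang and Liu [2017] and Ghadimi, Ruszczyński and Wang [2020]; the latter is the closest earlier analysis. We count excursions as Bertsekas and Tsitsiklis [2000] do, and use noncritical levels as barriers as in [Benaïm 1999]. Tadić and Doucet [2017] study gradient search under persistent bias.

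Two of the difficulties below are also known in other settings. L'Ecuyer and Glynn [1994] observed that fixed simulation lengths can lead to a wrong limit, and used growing lengths instead; see also [Liu, Li and Wai 2023]. The relation between noise moments and step-sizes is studied by Nguyen et al. [2026].

### Summary of our contributions

We give three counterexamples that satisfy all the hypotheses of [GDB].

1. For one four-state chain, both algorithms approach a wrong point for every fixed block length $L$.
2. For every $q<0$, some admissible step-sizes prevent convergence.
3. Projecting the perturbed parameter can trap the iterates at a nonstationary corner of the constraint set.

We then prove convergence under three corresponding corrections.

1. The observations are sufficiently close to stationary. We treat the original algorithms with large $L$, stationary observations with any $L$, and restarted runs of growing length. Only the first case needs further conditions on the chain and the cost.
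2. The step-sizes satisfy a stronger summability condition when $q\le0$. Nothing is added when $q>0$.
3. The constraint set is a product of smooth convex sets, such as a box or a ball.

Apart from standard analysis, the only result we quote is the Robbins–Siegmund lemma. The objective needs just one continuous derivative.

Section 2 fixes the framework, and Section 3 describes the algorithms and the corrected hypotheses. Section 4 proves convergence. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Background and Preliminaries

### 2.1 Problem Framework

Let $C\subset\mathbb R^N$ be compact and convex, with diameter $D$ and Euclidean projection $\mathcal P_C$. Let $(P_\theta)_{\theta\in C}$ be a measurable family of transition kernels on a subset of $\mathbb R^d$, and let $h\ge0$ be a Lipschitz cost. Simulations start from a state $y^\circ$. Write
$$J_\ell(\theta,y)=\frac1\ell\sum_{m=1}^{\ell}P_\theta^mh(y).$$

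**Assumption I.** For each $\theta\in C$ the process is ergodic with unique invariant law $\nu_\theta$, and $J_\ell(\theta,y^\circ)\to J(\theta):=\int h\,d\nu_\theta$.

**Assumption II.** $J$ is continuously differentiable on $C$. We put $B=\max_C\|\nabla J\|$.

A random parameter sequence $(\vartheta_k)$ controlling a process $(Y_k)$ is *non-anticipative* if $Y_{k+1}$ has law $P_{\vartheta_k}(Y_k,\cdot)$ given the states and parameters up to time $k$.

**Assumption III.** There is $S<\infty$ such that $\mathsf E\,h(Y_k)^2\le S^2$ for all $k$ and all non-anticipative sequences.

This is the moment form of the stability assumption of [GDB]. That assumption gives $\sup_k\mathsf E\,V(Y_k)^2<\infty$ for a Lyapunov function $V$ and each non-anticipative sequence. It is used there to bound moments of $h(Y_k)$, and we read it accordingly, with $h\le\mathrm{const}\,(1+V)$.

Uniformity over sequences is then automatic: if the $j$th sequence had supremum at least $4^j$, choosing it with probability $2^{-j}$ would give an infinite supremum. By ergodicity and Fatou's lemma, we also have $\int h^2d\nu_\theta\le S^2$.

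Let $\mathcal N(\theta)=\{u:\langle u,x-\theta\rangle\le0\text{ for all }x\in C\}$ be the normal cone. The stationary set of the projected gradient flow, and its neighborhoods, are
$$K=\{\theta\in C:-\nabla J(\theta)\in\mathcal N(\theta)\},\qquad K^\epsilon=\{\theta\in C:\operatorname{dist}(\theta,K)<\epsilon\}.$$

### 2.2 The multivariate $q$-Gaussian distribution

Fix $q<1+2/N$ with $q\ne1$. Throughout, $\eta$ has the density $G_q$ proportional to $\rho_+^{1/(1-q)}$, where
$$\rho(\eta)=1-\frac{1-q}{N+2-Nq}\|\eta\|^2 .$$
We have $\nabla G_q=-wG_q$ almost everywhere, with
$$w(\eta)=\frac{2\eta}{(N+2-Nq)\rho(\eta)}.$$
Put $p_q=1+\frac1{1-q}$ for $q<1$, and $p_q=\infty$ for $q>1$. Then $p_q>1$ always, and $p_q>2$ exactly when $q>0$.

**Lemma 2.1.** *We have $\mathsf E\|w(\eta)\|\|\eta\|<\infty$, and $\mathsf E\|w(\eta)\|^p<\infty$ for $0<p<p_q$. If $q<1$, then $\mathsf P(\|w(\eta)\|>t)\asymp t^{-p_q}$ as $t\to\infty$. For every Lipschitz $\phi:\mathbb R^N\to\mathbb R$,*
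$$\mathsf E[w(\eta)\phi(\eta)]=\mathsf E\,\nabla\phi(\eta).\tag{1}$$
*In particular, $\mathsf E\,w(\eta)=0$ and $\mathsf E[w(\eta)\eta^T]=I$.*

*Proof.* For $q>1$, both $\|w(\eta)\|$ and $\|w(\eta)\|\|\eta\|$ are bounded. For $q<1$, the support is a ball. At small distance $s$ from its boundary, $\|w\|\asymp1/s$ and $G_q\asymp s^{1/(1-q)}$. This gives the tail estimate and the moments.

On each coordinate line, $G_q\phi$ is locally absolutely continuous and vanishes at infinity. Integration by parts and Fubini's theorem give (1). ∎

## 3. $q$-Gaussian based Smoothed Functional Algorithms

### 3.1 Gradient estimation via $q$-Gaussian SF

The algorithms project each perturbed parameter onto $C$. The relevant smoothed cost is therefore
$$F_\beta(\theta)=\mathsf E\,J\big(\mathcal P_C(\theta+\beta\eta)\big),\qquad\beta>0 .$$

**Proposition 3.1.** *$F_\beta\to J$ uniformly on $C$ as $\beta\to0$, and*
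$$\nabla F_\beta(\theta)=\beta^{-1}\mathsf E\big[w(\eta)J(\mathcal P_C(\theta+\beta\eta))\big].\tag{2}$$
*Moreover, $\|\nabla F_\beta\|\le B$, and $\nabla F_\beta$ is Lipschitz with constant $\Lambda=B\,\mathsf E\|w(\eta)\|/\beta$.*

*Proof.* On $C$ we have $|F_\beta-J|\le B\,\mathsf E\min(\beta\|\eta\|,D)\to0$. The function $f=J\circ\mathcal P_C$ is $B$-Lipschitz, hence differentiable almost everywhere. Dominated convergence gives $\nabla F_\beta(\theta)=\mathsf E\,\nabla f(\theta+\beta\eta)$, whose norm is at most $B$. Now (1) gives (2), and (2) gives the Lipschitz bound. ∎

### 3.2 Gradient Descent Algorithms

**Assumption IV.** The step-sizes $a_n,b_n$ are positive, $\sum a_n=\infty$, $\sum b_n^2<\infty$, and $a_n=o(b_n)$.

Fix $L\ge1$, $\theta_0\in C$ and $Z_0=0$. In block $n$, draw a fresh copy $\eta_n$ of $\eta$ and put $\theta_n^\pm=\mathcal P_C(\theta_n\pm\beta\eta_n)$. Let $X^\pm_{n,m}$, $0\le m<L$, be cost observations at $\theta_n^\pm$. The G$q$-SF1 algorithm is
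$$Z_{nL+m+1}=(1-b_n)Z_{nL+m}+\frac{b_n}{\beta}\,w(\eta_n)X^+_{n,m},\qquad \theta_{n+1}=\mathcal P_C(\theta_n-a_nZ_{nL}).$$
G$q$-SF2 uses $(X^+_{n,m}-X^-_{n,m})/2$ in place of $X^+_{n,m}$. Let $\mathcal F_n$ be the history before $\eta_n$ is drawn.

In [GDB], each simulation continues from its current state for $L$ transitions, and the observations are the costs of the states visited. The claim made there is that, under Assumptions I–IV, for any $L$ and any $\epsilon>0$, we have $\operatorname{dist}(\theta_n,K^\epsilon)\to0$ almost surely for all sufficiently small $\beta$. Section 5 disproves this, so we add the following hypotheses.

**Assumption V.** $\sum b_n^p<\infty$ for some $p\in(1,2]$ with $p<p_q$.

For $q>0$, this follows from Assumption IV with $p=2$.

**Assumption VI.** $C$ is a product of one or more convex sets, each with nonempty interior and a unique outer unit normal at every boundary point.

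Finally, the observations are obtained in any one of three ways.

* **(S1) Continued simulation.** The observations are those of [GDB]. The cost $h$ is bounded on the state space, and for each $\theta$ we have $J_\ell(\theta,y)\to J(\theta)$ uniformly in $y$. The set $J(K)$ has empty interior.
* **(S2) Stationary observations.** Given $\mathcal F_n$ and $\eta_n$, each $X^\pm_{n,m}$ has the law of $h$ under $\nu_{\theta_n^\pm}$.
* **(S3) Restarted runs.** Each $X^\pm_{n,m}$ is the average cost of a fresh run of $\ell_n$ transitions from $y^\circ$ at the parameter $\theta_n^\pm$, where $(\ell_n)$ is deterministic.

In (S1), the conditions on $h$ and $J_\ell$ are automatic for finite chains. The condition on $J(K)$ holds if $K$ is countable. By Sard's theorem on each face, it also holds if $C$ is a box and $J$ is $N$ times continuously differentiable.

## 4. Convergence of the Algorithms

We begin with a fact about running averages, which contains the only probabilistic limit argument of the proof. It uses the following lemma of Robbins and Siegmund [1971]. *If $U_n,Q_n,T_n\ge0$ are adapted, $\mathsf E[U_{n+1}\mid\mathcal F_n]\le U_n-Q_n+T_n$, and $\sum T_n<\infty$ almost surely, then almost surely $U_n$ converges and $\sum Q_n<\infty$.*

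We also use an elementary fact about nonnegative sequences. If $c_n\in(0,1)$ and $\sum c_n=\infty$, then
$$x_{n+1}\le(1-c_n)x_n+c_ny_n\ \text{ for large }n\quad\Longrightarrow\quad\limsup x_n\le\limsup y_n.\tag{3}$$

**Lemma 4.1.** *Let $1<p\le2$, and let $c_n\in(0,1)$ be constants with $\sum c_n=\infty$ and $\sum c_n^p<\infty$. Let $\xi_n$ be $\mathcal F_{n+1}$-measurable with $\sup_n\mathsf E\|\xi_n\|^p<\infty$, and put $\mu_n=\mathsf E[\xi_n\mid\mathcal F_n]$. Starting from a constant vector, define*
$$\zeta_{n+1}=(1-c_n)\zeta_n+c_n\xi_n .\tag{4}$$

*(a) If $\sum c_n\|\mu_n\|<\infty$ almost surely, then $\zeta_n\to0$ and $\sum c_n\|\zeta_n\|^2<\infty$ almost surely.*

*(b) In general, $\limsup\|\zeta_n\|\le\limsup\|\mu_n\|$ almost surely.*

*Proof.* The convex function $\psi(x)=\sqrt{1+\|x\|^2}-1$ has gradient and Hessian of norm at most $1$. Hence
$$\psi(x+y)-\psi(x)-\langle\nabla\psi(x),y\rangle\le\min\big(2\|y\|,\tfrac12\|y\|^2\big)\le2\|y\|^p .$$
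Take $x=(1-c_n)\zeta_n$ and $y=c_n\xi_n$. Convexity and $\psi(0)=0$ give
$$\mathsf E[\psi(\zeta_{n+1})\mid\mathcal F_n]\le(1-c_n)\psi(\zeta_n)+c_n\|\mu_n\|+2c_n^p\,\mathsf E[\|\xi_n\|^p\mid\mathcal F_n].$$
The last term has summable expectation. So in case (a), $\psi(\zeta_n)$ converges and $\sum c_n\psi(\zeta_n)<\infty$. The limit is $0$ because $\sum c_n=\infty$. Since $\psi(x)\ge\|x\|^2/3$ for $\|x\|\le1$, this proves (a).

For (b), split $\xi_n$ into $\xi_n-\mu_n$ and $\mu_n$. By linearity of (4), we may apply (a) to the first part and (3) to the second. ∎

### 4.1 Convergence of G$q$-SF1 Algorithm

Choose $n_0$ such that $b_n<1$ for all $n\ge n_0$, and consider only these $n$. Put $z_n=Z_{nL}$ and $c_n=1-(1-b_n)^L\in[b_n,Lb_n]$. Combining the $L$ inner updates gives
$$z_{n+1}=(1-c_n)z_n+c_nH_n,\qquad\theta_{n+1}=\mathcal P_C(\theta_n-a_nz_n),\tag{5}$$
where
$$H_n=\frac{w(\eta_n)}\beta\sum_{m=0}^{L-1}\omega_{n,m}X^+_{n,m},\qquad\omega_{n,m}=\frac{b_n(1-b_n)^{L-1-m}}{c_n}.$$
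The weights are positive and sum to $1$. For fixed $L$ they equal $1/L+O(b_n)$.

From now on, $\xi_n=H_n-\nabla F_\beta(\theta_n)$, and $\mu_n,\zeta_n$ are as in Lemma 4.1 with $\zeta_{n_0}=0$. We first bound the sampling error.

**Lemma 4.2.** *Fix $\beta>0$, and let $p$ be as in Assumption V. In all three cases, $\sup_n\mathsf E\|\xi_n\|^p<\infty$. Moreover:*

* *under (S1), for each $\delta>0$ there is $\bar L$ such that $\limsup\|\mu_n\|<\delta$ whenever $L\ge\bar L$;*
* *under (S2), $\mu_n=0$;*
* *under (S3), there are constants $\bar\ell_n$ such that $\|\mu_n\|\le b_n$ whenever $\ell_n\ge\bar\ell_n$.*

*Proof.* Fixing the value of $\eta_n$ leaves the parameters non-anticipative. Assumption III therefore gives $\mathsf E[(X^+_{n,m})^2\mid\eta_n]\le S^2$ under (S1). The same bound holds under (S2), and by Jensen's inequality under (S3). Thus
$$\mathsf E\|H_n\|^p\le(S/\beta)^p\,\mathsf E\|w(\eta)\|^p<\infty,$$
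and the moment bound follows because $\|\nabla F_\beta\|\le B$.

By (2),
$$\mu_n=\beta^{-1}\mathsf E_\eta\big[w(\eta)\,\Delta_n(\mathcal P_C(\theta_n+\beta\eta))\big],$$
where $\Delta_n$ is the bias of the block average. Under (S2), $\Delta_n=0$. Under (S3), $\Delta_n=J_{\ell_n}(\cdot,y^\circ)-J$. Under (S1), $\Delta_n=J_L(\cdot,y)-J+O(b_n)$, where $y$ is the state at the start of the block; the error is uniform because $h$ is bounded.

Suppose that measurable functions $\phi_k$ on $C$ are uniformly bounded and tend to $0$ pointwise. Then
$$\mathsf E\big[\|w(\eta)\|\,|\phi_k(\mathcal P_C(\theta+\beta\eta))|\big]=\int\|\nabla G_q(x-\theta/\beta)\|\,|\phi_k(\mathcal P_C(\beta x))|\,dx$$
tends to $0$ for each $\theta$. These functions of $\theta$ are equicontinuous, since translation is continuous in $L^1$. So the convergence is uniform on $C$.

For (S3), apply this to $\phi_k=J_k(\cdot,y^\circ)-J$, which is bounded by $S$. For (S1), apply it to $\phi_k=J_k(\cdot,y_k)-J$ with an arbitrary sequence of states $y_k$. This gives uniformity in the state as well. ∎

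The next three results are deterministic. They hold for any continuously differentiable $J\ge0$, any vectors $H_n$ in (5), and any positive step-sizes with $c_n<1$, $a_n=o(c_n)$ and $\sum a_n=\infty$. Define
$$v_n=\frac{\theta_{n+1}-\theta_n}{a_n},\qquad e_n=z_n-\nabla F_\beta(\theta_n)-\zeta_n,\qquad u_n=\|v_n\|+\|e_n\|.$$
The energy and the stationarity gap are
$$W_n=F_\beta(\theta_n)+\|e_n\|^2\ge0,\qquad\Gamma_\beta(\theta)=\max_{x\in C}\langle\nabla F_\beta(\theta),\theta-x\rangle\ge0 .$$

**Lemma 4.3.** *For all large $n$,*
$$W_{n+1}\le W_n-a_n\big(\tfrac18u_n^2-\|\zeta_n\|^2\big),\tag{6}$$
$$\Gamma_\beta(\theta_n)\le(B+D)(u_n+\|\zeta_n\|).\tag{7}$$
*If $(\zeta_n)$ is bounded, then $e_n\to0$ and $\theta_{n+1}-\theta_n\to0$.*

*Proof.* The projection in (5) satisfies
$$\langle z_n+v_n,\theta_{n+1}-x\rangle\le0\qquad(x\in C).\tag{8}$$
Taking $x=\theta_n$ gives $\langle z_n,v_n\rangle\le-\|v_n\|^2$. Since $\nabla F_\beta(\theta_n)=z_n-e_n-\zeta_n$ and $st\le s^2+t^2/4$, Proposition 3.1 yields
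$$F_\beta(\theta_{n+1})\le F_\beta(\theta_n)+a_n\big(\|e_n\|^2+\|\zeta_n\|^2-\tfrac12\|v_n\|^2\big)+\tfrac12\Lambda a_n^2\|v_n\|^2 .$$

When (4) is subtracted from (5), the observations cancel:
$$e_{n+1}=(1-c_n)e_n+\nabla F_\beta(\theta_n)-\nabla F_\beta(\theta_{n+1}).\tag{9}$$
By convexity of the squared norm,
$$\|e_{n+1}\|^2\le(1-c_n)\|e_n\|^2+\Lambda^2a_n^2\|v_n\|^2/c_n .$$
Adding the two estimates gives
$$\frac{W_{n+1}-W_n}{a_n}\le-\Big(\frac12-\frac{\Lambda a_n}2-\frac{\Lambda^2a_n}{c_n}\Big)\|v_n\|^2-\Big(\frac{c_n}{a_n}-1\Big)\|e_n\|^2+\|\zeta_n\|^2 .$$
Both brackets eventually exceed $1/4$, which proves (6).

Next write $\nabla F_\beta(\theta_n)=(z_n+v_n)-(v_n+e_n+\zeta_n)$. By (8), for every $x\in C$,
$$\langle\nabla F_\beta(\theta_n),\theta_n-x\rangle\le D(u_n+\|\zeta_n\|)+Ba_n\|v_n\|.$$
This gives (7) once $a_n\le1$.

Finally, $\|v_n\|\le\|z_n\|\le B+\|e_n\|+\|\zeta_n\|$. If $(\zeta_n)$ is bounded, (9) therefore gives $\|e_{n+1}\|\le(1-c_n/2)\|e_n\|+o(c_n)$ for large $n$. So $e_n\to0$ by (3), and then $a_nv_n\to0$. ∎

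The following lemma relates the smoothed problem to the original one. It is the only place where Assumption VI enters.

**Lemma 4.4.** *For every $r>0$ there are $\beta_r,\kappa_r>0$ such that $\Gamma_\beta\ge\kappa_r$ on $C\setminus K^r$ for all $\beta\le\beta_r$.*

*Proof.* Otherwise there are $\beta_k\to0$ and points $x_k\to x\notin K$ of $C$ with $\Gamma_{\beta_k}(x_k)\to0$. Put
$$\pi_k(\eta)=\frac{\mathcal P_C(x_k+\beta_k\eta)-x_k}{\beta_k},\qquad A_k=\mathsf E[w(\eta)\pi_k(\eta)^T].$$
Since $\|\pi_k(\eta)\|\le\|\eta\|$, we may pass to a subsequence with $A_k\to A$. By (2), $\mathsf E\,w=0$, the mean value theorem and dominated convergence,
$$\nabla F_{\beta_k}(x_k)=\mathsf E\Big[w(\eta)\,\frac{J(x_k+\beta_k\pi_k(\eta))-J(x_k)}{\beta_k}\Big]\longrightarrow A\nabla J(x).$$
Hence $-A\nabla J(x)\in\mathcal N(x)$. To reach a contradiction, it suffices to show that $A$ is invertible and maps $\mathcal N(x)$ onto itself.

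The map $\mathcal P_C$ is the gradient of a convex function, so its Jacobian is almost everywhere symmetric and positive semidefinite. The Jacobian is block diagonal, with one block for each factor of $C$, and equals $I$ inside $C$. By (1), $A_k$ is its mean at $x_k+\beta_k\eta$. For $\beta_k\le1$, convexity of $C$ gives
$$A_k\succeq\mathsf P(x_k+\beta_k\eta\in C)\,I\succeq\mathsf P(x_k+\eta\in C)\,I .$$
The last probability tends to $\mathsf P(x+\eta\in C)>0$. So $A$ is symmetric, positive definite and block diagonal.

For fixed $\eta$, the bounded vectors $\eta-\pi_k(\eta)$ are normal to $C$ at points tending to $x$. Their limit points therefore lie in $\mathcal N(x)$. For $t\perp\mathcal N(x)$, dominated convergence gives
$$(I-A)t=\lim_k\mathsf E\big[w(\eta)\langle\eta-\pi_k(\eta),t\rangle\big]=0 .$$

The cone $\mathcal N(x)$ is generated by at most one normal from each factor. The corresponding block of $A$ fixes the hyperplane orthogonal to that normal. Being symmetric and positive definite, it multiplies the normal by a positive number. Thus $A\mathcal N(x)=\mathcal N(x)$. ∎

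**Proposition 4.5.** *Given $\epsilon>0$, there are $\bar\beta,\bar\delta>0$, depending only on $J,C,q,\epsilon$, with the following property. If $\beta\le\bar\beta$, then $\theta_n\in K^\epsilon$ for all large $n$ provided that either*

*(a) $\zeta_n\to0$ and $\sum a_n\|\zeta_n\|^2<\infty$, or*

*(b) $\limsup\|\zeta_n\|<\bar\delta$ and $J(K)$ has empty interior.*

*Proof.* Put $\delta_r=\kappa_r/(5(B+D))$. For $\beta\le\beta_r$ and large $n$, Lemmas 4.3 and 4.4 give
$$\theta_n\notin K^r,\ \ \|\zeta_n\|\le\delta_r\quad\Longrightarrow\quad u_n\ge4\delta_r\ \text{ and }\ W_{n+1}\le W_n-\tfrac1{16}a_nu_n^2.\tag{10}$$

Take $\bar\beta\le\beta_{\epsilon/2}$ and $\bar\delta\le\delta_{\epsilon/2}$. Since $W_n\ge0$ and $\sum a_n=\infty$, (10) forces infinitely many visits to $K^{\epsilon/2}$.

Suppose the conclusion fails. Then there are infinitely many disjoint intervals $[s,t]$ with $\theta_s\in K^{\epsilon/2}$, $\theta_t\notin K^\epsilon$, and $\theta_n\notin K^{\epsilon/2}$ for $s<n\le t$. As the steps tend to $0$, every sufficiently late interval has $\sum_{s<n<t}a_nu_n\ge\|\theta_t-\theta_{s+1}\|\ge\epsilon/3$. By (10),
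$$W_{s+1}-W_t\ge\frac1{16}\sum_{s<n<t}a_nu_n^2\ge\gamma:=\frac{\epsilon\,\delta_{\epsilon/2}}{12}.\tag{11}$$

In case (a), summing (6) gives $\sum a_nu_n^2<\infty$, which contradicts (11).

In case (b), choose a finite set $\mathcal L$, disjoint from $J(K)$, that meets every open subinterval of $[0,\max J+1]$ of length $\gamma$. Since $K$ is compact, there are $r,\sigma>0$ with $|J-\lambda|\ge2\sigma$ on $K^r$ for all $\lambda\in\mathcal L$. Require also that $\bar\delta\le\delta_r$, that $\bar\beta\le\beta_r$, and that $|F_\beta-J|\le\sigma$ on $C$ for $\beta\le\bar\beta$. These choices depend only on $J,C,q,\epsilon$.

Since $e_n\to0$, eventually $W_n\in[0,\max J+1]$. By (11), $W_n$ crosses some $\lambda\in\mathcal L$ downward infinitely often. Hence $W_n<\lambda\le W_{n+1}$ for infinitely many $n$. We have $W_{n+1}-W_n\to0$, so for large such $n$ we get $|J(\theta_n)-\lambda|<2\sigma$, and thus $\theta_n\notin K^r$. Now (10) gives $W_{n+1}\le W_n$, a contradiction. ∎

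We can now state the main result.

**Theorem 4.6.** *Let Assumptions I–VI hold, let $q<1+2/N$ with $q\neq1$, and let $\epsilon>0$. There is $\bar\beta>0$ such that, for every $\beta\in(0,\bar\beta]$, the iterates of G$q$-SF1 almost surely lie in $K^\epsilon$ for all large $n$, in each of the following cases:*

* *under (S1), for every $L\ge\bar L(\epsilon,\beta)$;*
* *under (S2), for every $L\ge1$;*
* *under (S3), for every $L\ge1$ and all run lengths $\ell_n\ge\bar\ell_n(\beta)$.*

*Proof.* Take $\bar\beta,\bar\delta$ from Proposition 4.5, and take $\bar L,\bar\ell_n$ from Lemma 4.2 with $\delta=\bar\delta$. Since $b_n\le c_n\le Lb_n$, Lemma 4.1 applies.

Under (S1), Lemma 4.1(b) gives condition (b) of the proposition. Under (S2) or (S3), we have $\sum c_n\|\mu_n\|\le L\sum b_n^2<\infty$. Lemma 4.1(a) and $a_n=o(c_n)$ then give condition (a). ∎

**Remark.** The proof also covers Gaussian perturbations, with $w(\eta)=\eta$. Assumption VI can be dropped if the perturbed parameters are instead projected onto a compact convex set $C'$ whose interior contains $C$, with the hypotheses on the chain and on $J$ holding on $C'$. In that case $A=I$ in Lemma 4.4.

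### 4.2 Convergence of G$q$-SF2 Algorithm

**Theorem 4.7.** *Theorem 4.6 also holds for G$q$-SF2.*

*Proof.* Since $w$ is odd,
$$w(\eta_n)\frac{X^+_{n,m}-X^-_{n,m}}2=\frac12\Big(w(\eta_n)X^+_{n,m}+w(-\eta_n)X^-_{n,m}\Big).$$
Thus (5) holds with $H_n$ equal to the mean of two one-simulation estimates, with perturbations $\eta_n$ and $-\eta_n$. Both perturbations have density $G_q$. The bounds of Lemma 4.2 hold for each estimate, and hence for their mean. No other step uses the form of $H_n$. ∎

## 5. Counterexamples to the Original Statement

Each example uses the algorithms of [GDB] unchanged and satisfies Assumptions I–IV. The state spaces are compact, so the Lyapunov assumption of [GDB] also holds, with $V(y)=\|y\|$. Each example lacks just one of our three corrections.

### 5.1 Fixed block length

The proof of Lemma 4.4 of [GDB] treats $\eta_n$ as constant on the fast timescale, although it is redrawn every $L$ transitions. The chain need not reach equilibrium in that time.

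Let $q>0$ and $C=[0.1,0.9]$. The states are $y=(y_1,y_2)\in\{0,1\}^2$, and $h(y)=|y_1|+|y_2|$. At parameter $\theta$, the bit $y_1$ is kept with probability $1/2$ and is otherwise replaced by a Bernoulli$(\theta)$ bit. Independently, $y_2$ is replaced by a Bernoulli$((1-\theta)^2)$ bit. All transition probabilities are positive, and for $m\ge1$,
$$P_\theta^mh(y)=(1-2^{-m})\theta+2^{-m}y_1+(1-\theta)^2 .$$
So $J(\theta)=\theta+(1-\theta)^2$ and $K=\{1/2\}$.

Fix any $L$ and put $\tau=(1-2^{-L})/L\in(0,1/2]$. Then
$$J_L(\theta,y)=\tilde J(\theta)+\tau y_1,\qquad\tilde J(\theta)=(1-\tau)\theta+(1-\theta)^2 .$$
The state at the start of block $n$ is $\mathcal F_n$-measurable and $\mathsf E\,w=0$, so the term $\tau y_1$ contributes nothing to the conditional mean. For both algorithms,
$$\mathsf E[H_n\mid\mathcal F_n]=\nabla\tilde F_\beta(\theta_n)+O(b_n),$$
where $\tilde F_\beta$ is the smoothing of $\tilde J$.

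Apply Lemma 4.1(a) and Proposition 4.5(a) to $\tilde J$, whose only stationary point is $(1+\tau)/2$. For all small $\beta$, almost surely $\theta_n$ eventually stays within $\tau/8$ of this point. **The original claim therefore fails with probability one for $\epsilon=\tau/4$.** For $L=1$, the iterates settle near $3/4$ instead of $1/2$.

### 5.2 Negative $q$

The variance bound in Lemma 4.3 of [GDB] uses $\rho\ge1$ for $q<1$. In fact $\rho\le1$ there, and $w(\eta)$ has infinite variance when $q\le0$.

In this example and the next, we run G$q$-SF1 with $L=1$, $b_n\in(0,1)$ and $P_\theta(y,\cdot)=\delta_\theta$. The observations are then exact, so (S2) holds. Also,
$$z_n=\sum_{j<n}\chi_{j,n}H_j,\qquad\chi_{j,n}=b_j\prod_{j<i<n}(1-b_i)>0,\qquad\sum_{j<n}\chi_{j,n}\le1.\tag{12}$$

Let $q<0$, $C=[0,1]$ and $h(y)=1+|y|$, so that $K=\{0\}$. For large $n$, take $a_n=n^{-1/p_q}$ and $b_n=a_n\log n$. Assumption IV holds, and $\sum b_n^p<\infty$ for every $p>p_q$. We show that, for every $\beta$, **$\theta_n=1$ infinitely often with probability at least $1-1/e$.** In particular, the threshold $p_q$ in Assumption V cannot be raised for $q<0$.

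Let $I_k=\{n:k<n\le k+1/b_k\}$. By (12),
$$\sum_{n\in I_k}a_nz_n=\sum_j\alpha_{jk}H_j$$
with deterministic $\alpha_{jk}\ge0$. For large $k$, we have $\sum_j\alpha_{jk}\le a_k/b_k\to0$. On $I_k$ we have $a_n\sim a_k$ and $\chi_{k,n}\ge b_k(1-b_k)^{1/b_k}$, so eventually $\alpha_{kk}\ge a_k/4$. Put
$$E_k=\{w(\eta_k)<-8\beta/a_k\},\qquad R_k=\frac2\beta\sum_{j\ne k}\alpha_{jk}|w(\eta_j)| .$$

Every observation lies in $[1,2]$. Thus $\sum_{n\in I_k}a_nz_n<-1$ on $E_k\cap\{R_k\le1\}$. Since $\theta_{n+1}\ge\theta_n-a_nz_n$ whenever $\theta_{n+1}<1$, this forces $\theta_{n+1}=1$ for some $n\in I_k$.

The events $E_k$ are independent, and $\mathsf P(E_k)\asymp1/k$ by Lemma 2.1 and symmetry. Moreover, $R_k$ is independent of $E_k$, and $\mathsf ER_k\to0$. Given a large $m$, choose finitely many indices $k\ge m$ with $1\le\sum\mathsf P(E_k)\le2$. By a union bound and Markov's inequality, some $E_k\cap\{R_k\le1\}$ occurs with probability at least
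$$1-1/e-2\sup_{k\ge m}\mathsf ER_k.$$
Letting $m\to\infty$ proves the assertion.

### 5.3 An acute corner

Proposition 4.7 of [GDB] expands $J(\theta+\beta\eta)$ and omits the projection. At the boundary, the effect of the projection does not vanish as $\beta\to0$.

Let $0<q<1$, and let $C$ be the triangle with vertices $(0,0),(1,0),(1,1)$. Take $h(y)=|2-y_1+5y_2|$. Then $J\ge1$ and $\nabla J=(-1,5)$ on $C$, and $K=\{(1,0)\}$. Start from $\theta_0=0$.

The support of $\eta$ is bounded. So for small $\beta$, projecting $\beta\eta$ onto $C$ is the same as projecting it onto the cone $\{0\le x_2\le x_1\}$. The projection lies in the interior of this cone with probability $1/8$, on each open edge with probability $1/4$, and otherwise at the vertex. Averaging its Jacobian gives
$$\nabla F_\beta(0)=\frac18\begin{pmatrix}4&1\\1&2\end{pmatrix}\begin{pmatrix}-1\\5\end{pmatrix}=\frac18\begin{pmatrix}1\\9\end{pmatrix}.$$
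This vector is interior to the cone $T=-\mathcal N(0)=\{x:x_1\ge0,\ x_1+x_2\ge0\}$.

The parameter stays at $0$ as long as $z_n\in T$. It therefore suffices to freeze the parameter at $0$ and show that, with positive probability, $z_n\in T$ for all $n$.

In the frozen recursion the $H_n$ are i.i.d. with finite variance. For $n\ge1$, write $z_n=\chi_{0,n}H_0+z_n'$ using (12). The sequence $(z_n')$ is independent of $H_0$, and tends to $\nabla F_\beta(0)$ by Lemma 4.1. Almost surely, only finitely many $z_n'$ lie outside $T$. Since $(1,0)$ is interior to $T$, there is a constant $t$ such that, with positive probability,
$$\chi_{0,n}(t,0)+z_n'\in T\qquad\text{for all }n\ge1.$$

The vector $H_0$ is a positive multiple of $\eta_0$, and its length tends to infinity as $\eta_0$ approaches the boundary of its support. So $H_0\in(t,0)+T$ with positive probability. These two events are independent, and together they give $z_n\in T$ for all $n$. Hence, for all small $\beta$, **with positive probability the iterates remain forever at distance $1$ from $K$.**

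## 6. Conclusions

Once the averaged sampling error is subtracted from the gradient estimate, the two-timescale recursion becomes a deterministic descent scheme with energy $F_\beta(\theta_n)+\|e_n\|^2$. This gives a common convergence proof for G$q$-SF1 and G$q$-SF2.

None of the three corrections can simply be omitted, but we do not claim that they are the weakest possible. We have not shown that Assumption V is needed at $q=0$, or that the condition on $J(K)$ is needed in (S1). Unbounded costs, such as waiting times in queues, are covered under (S2) and (S3), but not for continued simulation with a fixed block length.

## References

M. Benaïm. 1999. Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, 1–68.

D. P. Bertsekas and J. N. Tsitsiklis. 2000. Gradient convergence in gradient methods with errors. *SIAM J. Optim.* 10, 627–642.

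S. Bhatnagar and V. S. Borkar. 2003. Multiscale chaotic SPSA and smoothed functional algorithms for simulation optimization. *Simulation* 79, 568–580.

V. S. Borkar. 2008. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press.

S. Ghadimi, A. Ruszczyński and M. Wang. 2020. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.* 30, 960–979. arXiv:1812.01094.

[GDB] D. Ghoshdastidar, A. Dukkipati and S. Bhatnagar. 2014. Smoothed functional algorithms for stochastic optimization using $q$-Gaussian distributions. *ACM Trans. Model. Comput. Simul.* 24, 3. Numbering follows arXiv:1206.4832.

K. Kartikey and S. Bhatnagar. 2026. Finite-time analysis of multi-timescale stochastic optimization algorithms. arXiv:2603.29380.

V. Ya. Katkovnik and Yu. Kulchitsky. 1972. Convergence of a class of random search algorithms. *Autom. Remote Control* 8, 1321–1326.

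H. J. Kushner and D. S. Clark. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

P. L'Ecuyer and P. W. Glynn. 1994. Stochastic optimization by simulation: Convergence proofs for the GI/G/1 queue in steady-state. *Management Sci.* 40, 1562–1578.

H. Liu, Q. Li and H.-T. Wai. 2023. Two-timescale derivative free optimization for performative prediction with Markovian data. arXiv:2310.05792.

H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen and S. T. Maguluri. 2026. Almost sure convergence of stochastic approximation: An interplay of noise and step size. arXiv:2602.10580.

H. Robbins and D. Siegmund. 1971. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, 233–257.

A. Ruszczyński. 1987. A linearization method for nonsmooth stochastic programming problems. *Math. Oper. Res.* 12, 32–49.

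V. B. Tadić and A. Doucet. 2017. Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.* 27, 3255–3304. arXiv:1709.00291.

M. Vidyasagar. 2026. Convergence of two time-scale stochastic approximation: A martingale approach. arXiv:2603.14481.

M. Wang, E. X. Fang and H. Liu. 2017. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Math. Program.* 161, 419–449.
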